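# Exponential Hedging and Superreplication: A Two-Fifths Law for Jacobi-Type Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the leading term of the difference between the superreplication price and the exponential utility indifference price as the risk aversion $\alpha$ tends to infinity. The claim is any finite portfolio of puts with a common maturity. The market is a stochastic volatility model of Jacobi type, with variance in a compact subinterval of $(0,\infty)$, unhedgeable volatility noise and a bounded market price of risk. If all positions have the same sign, the difference is an explicit multiple of $\alpha^{-1/2}$ to leading order. If both signs occur, it is asymptotic to a positive multiple of $\alpha^{-2/5}$. The coefficient is the value of a Brownian control problem times a weighted local time of the portfolio's theta. No regularity of the switching boundary is assumed.

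**Key words:** hedging, exponential utility, relative entropy, superreplication, stochastic volatility, Black–Scholes–Barenblatt equation, local time

**MSC 2020 Classification Numbers:** 91G20, 93E20, 60J55, 35K55

## 0. Introduction

The exponential utility indifference price $p_\alpha(B)$ of a bounded claim $B$ converges to its superreplication price $\pi(B)$ as the risk aversion $\alpha$ tends to infinity. Rouge/El Karoui (2000) proved this in a Brownian setting, and Delbaen/Grandits/Rheinländer/Samperi/Schweizer/Stricker (2002) proved it for locally bounded semimartingales. These results do not say how much capital one saves by accepting a small risk. That saving is

$$(0.1)\qquad \pi(B)-p_\alpha(B).$$

In this paper, we determine the leading term of (0.1) for all finite portfolios of puts with a common maturity, in stochastic volatility models of Jacobi type. The main result is that for a portfolio containing both long and short positions,

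$$(0.2)\qquad p_\alpha(B)=\pi(B)-\Lambda\,\Xi(B)\,\alpha^{-2/5}+o(\alpha^{-2/5}),\qquad 0<\Lambda\,\Xi(B)<\infty .$$

The constant $\Lambda$ depends only on the model, and $\Xi(B)$ is computed from the superreplication problem. Neither involves the market price of risk, the drift of the variance or its initial value. If all positions have the same sign, (0.1) has the smaller order $\alpha^{-1/2}$, and we obtain its coefficient explicitly.

The exponent in (0.2) can be guessed from the dual problem. A martingale measure that prices $B$ near $\pi(B)$ must keep the variance high where the portfolio's gamma is positive and low where it is negative. Suppose it reacts only after the price has crossed the boundary between these regions by a distance $\delta$. It then loses at rate $\delta$ during a total time of order $\delta$. It also makes about $\delta^{-1}$ switches, each lasting a time $\delta^2$ and costing an entropy $\delta^{-2}$. The sum $\delta^2+\alpha^{-1}\delta^{-3}$ is smallest for $\delta$ of order $\alpha^{-1/5}$.

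The main difficulty in the proof is that the switching boundary may have singular points. We bound their contribution by an occupation time estimate which holds uniformly over all martingale measures.

The paper is organized as follows. Section 1 states the results and compares them with earlier work. Section 2 reduces (0.1) to a control problem and studies the switching boundary. Section 3 proves the two theorems. Section 4 gives applications to shortfall probabilities and entropic calibration, and describes the limits of the results.

## 1. The main results

Fix $T\in(0,\infty)$ and a filtered probability space satisfying the usual conditions, with a two-dimensional Brownian motion $(W,W^\perp)$. Let $0<v_-<v_+$ and $q(v):=\sqrt{(v-v_-)(v_+-v)}$. Our **standing assumption** is that the discounted price $X$ and its $[v_-,v_+]$-valued variance $v$ satisfy

$$(1.1)\qquad dX_t=X_t\sqrt{v_t}\,(\lambda_t\,dt+dW_t),\qquad dv_t=\beta(v_t)\,dt+q(v_t)\big(\rho_t\,dW_t+\gamma(v_t)\,dW^\perp_t\big).$$

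Here $X_0>0$ and $v_0\in(v_-,v_+)$ are constants, and $\lambda,\rho$ are bounded and predictable. The function $\beta$ is continuous with $\beta(v_-)\ge0\ge\beta(v_+)$, and $\gamma\in C^1[v_-,v_+]$ is strictly positive. This includes the Jacobi model of Ackerer/Filipović/Pulido (2018) with positive minimal variance, interior initial variance and correlation parameter in $(-1,1)$.

The claim is

$$(1.2)\qquad B=g(X_T),\qquad g(x)=\sum_{i=1}^N a_i(K_i-x)^+,\qquad a_i\neq0,\quad 0<K_1<\dots<K_N .$$

Up to an additive constant, this covers call spreads, butterflies and condors as well.

Let $\mathbb P_f$ be the set of local martingale measures $Q\ll P$ for $X$ with finite relative entropy $H(Q|P)$, and write $G(\vartheta)=\int\vartheta\,dX$. The process $X$ is continuous, $B$ is bounded and $\mathbb P_f$ contains an equivalent measure. The first duality theorem of Delbaen et al. (2002) therefore gives

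$$(1.3)\qquad \frac1\alpha\log\min_{\vartheta}E\big[e^{\alpha(B-G_T(\vartheta))}\big]=\max_{Q\in\mathbb P_f}\Big(E_Q[B]-\frac1\alpha H(Q|P)\Big),$$

where $\vartheta$ runs through their space $\Theta_1$. The *indifference price* $p_\alpha(B)$ is the value of (1.3) for $B$ minus its value for the claim $0$.

We use the logarithmic price $\xi=\log X$, with space variable $z$, and put $\mathcal A:=\frac12(\partial_{zz}-\partial_z)$. A *band process* is any Itô process of the form $d\xi_t=-\frac12v_t\,dt+\sqrt{v_t}\,dW_t$ with $v$ predictable and $[v_-,v_+]$-valued. For $t\le T$, let $V(t,z)$ be the supremum of $E[g(e^{\xi_T})]$ over band processes with $\xi_t=z$. This is the bounded viscosity solution of the Black–Scholes–Barenblatt equation

$$(1.4)\qquad V_t+\max_{v_-\le v\le v_+}v\,\mathcal AV=0,\qquad V(T,z)=g(e^z).$$

We set $\pi(B):=V(0,\xi_0)$. Our proofs show in particular that $\pi(B)$ is the supremum of $E_Q[B]$ over all equivalent local martingale measures, i.e., the superreplication price.

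The central object is the negative theta $u:=-V_t$. Define

$$v^*(m):=v_+I_{\{m\ge0\}}+v_-I_{\{m<0\}},\qquad \Gamma(m):=\frac m{v^*(m)},\qquad \ell(m,v):=m-v\,\Gamma(m)=|m|\,\Big|\frac v{v^*(m)}-1\Big| .$$

Then (1.4) reads $\mathcal AV=\Gamma(u)$. Let $Q^*$, with expectation $E^*$, be the law of the band process starting at $\xi_0$ with $v_t=v^*(u(t,\xi_t))$. It exists and is unique; see Exercises 7.3.2 and 7.3.3 of Stroock/Varadhan (1979). We shall see that $M_t:=u(t,\xi_t)$ is a continuous $Q^*$-martingale on $[0,T)$ and that, except at finitely many times, $u_z\neq0$ wherever $u=0$. Let $L$ be the local time of $M$ at zero, so that $d|M|=\operatorname{sign}(M)\,dM+dL$, and put

$$(1.5)\qquad \Xi(B):=E^*\Big[\int_0^T|u_z(t,\xi_t)|^{-2/5}\,dL_t\Big].$$

To define the model constant, let $f:[0,D]\to[v_-,v_+]$ be the inverse of $v\mapsto\int_{v_-}^v\frac{dw}{\gamma(w)q(w)}$; note that $D<\infty$. For a standard Brownian motion $Z$ and $R>0$, set

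$$(1.6)\qquad J(R):=\inf_yE\Big[\int_0^R\Big(\frac{\ell(Z_s,f(y_s))}{f(y_s)}+\frac12f(y_s)\,\dot y_s^2\Big)ds\Big].$$

The infimum is over absolutely continuous $[0,D]$-valued processes $y$ which are adapted to $Z$ and have a bounded derivative. The initial value $y_0$ is free. Finally,

$$(1.7)\qquad \Lambda:=\sup_{R>0}\frac{J(R)}{m_R},\qquad m_R:=E|Z_R| .$$

**Theorem 1.** *Assume (1.1) and (1.2). Then $0<\Lambda<\infty$, $\Xi(B)<\infty$ and*

$$\lim_{\alpha\to\infty}\alpha^{2/5}\big(\pi(B)-p_\alpha(B)\big)=\Lambda\,\Xi(B).$$

*Moreover, $\Xi(B)>0$ if and only if the weights $a_i$ do not all have the same sign.*

In the remaining case, put $(\hat v,\check v):=(v_+,v_-)$ if all $a_i>0$ and $(\hat v,\check v):=(v_-,v_+)$ if all $a_i<0$. Then $V$ and $Q^*$ are the price function and the law in the Black–Scholes model with variance $\hat v$.

**Theorem 2.** *Assume (1.1) and (1.2), and let all $a_i$ have the same sign. Then $\alpha^{1/2}\big(\pi(B)-p_\alpha(B)\big)$ converges as $\alpha\to\infty$ to*

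$$\sqrt{\frac2{\hat v}}\left(\sqrt{|M_0|}\,\bigg|\int_{v_0}^{\hat v}\frac{dw}{\gamma(w)\sqrt{|w-\check v|}}\bigg|+\frac{|\beta(\hat v)|}{\gamma(\hat v)\sqrt{v_+-v_-}}\,E^*\Big[\int_0^T\sqrt{|M_t|}\,dt\Big]\right).$$

Both theorems are proved in section 3.

**Remark.** We now describe the closest earlier work.

Mania/Schweizer (2005) extend the convergence $p_\alpha\to\pi$ to value processes and, in continuous filtrations, to strategies. Carassus/Rásonyi (2011) treat general utility functions, and Becherer/Hesse/Tangpi (2026) treat mean-field games. These results on large risk aversion give no rate. For claims on a nontraded factor, rates can be read off from closed formulas such as that of Musiela/Zariphopoulou (2004). Such formulas do not apply to (1.2).

Sircar/Zariphopoulou (2005) expand indifference prices for fast mean reversion. Robertson (2017), Anthropelos/Robertson/Spiliopoulos (2017) and Dolinsky/Zhang (2025) let positions or risk aversion grow while the incompleteness vanishes. In our problem, the market is fixed.

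Equation (1.4) is due to Avellaneda/Levy/Parás (1995) and Lyons (1995). Its role in superreplication under stochastic volatility was shown by Cvitanić/Pham/Touzi (1999).

The idea of reducing a problem with a small penalty to a local Brownian control problem is familiar from optimal tracking; see Cai/Rosenbaum/Tankov (2017). Their target is a continuous Itô process. Ours jumps between two values on a set of times like the Brownian zero set, and it depends on the control. We do not know of an earlier occurrence of (0.2).

## 2. Reducing the problem

Generic positive constants are denoted by $C$ and $c$. A quantity is *negligible* if it is $O(\alpha^{-n})$ for every $n$.

We use the following standard facts for band processes, extended beyond $T$ where needed. For stopping times $\sigma$, Borel functions $\phi$, $b\le1$ and $l\ge0$,

$$(2.1)\qquad E\Big[\int_\sigma^{T+1}|\phi(t,\xi_t)|\,dt\,\Big|\,\mathcal F_\sigma\Big]\le C\|\phi\|_{L^2(\mathbb R^2)},$$

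$$(2.2)\qquad P\Big[\sup_{\sigma\le t\le\sigma+b^2}|\xi_t-\xi_\sigma|\ge lb\,\Big|\,\mathcal F_\sigma\Big]\le Ce^{-cl^2}.$$

The constants do not depend on the process. Itô's formula holds for continuous functions in $W^{1,2}_{2,\rm loc}$. For this and (2.1), see Chapter 2 of Krylov (1980). Finally, the *support theorem* says that a band process stays uniformly close, with positive probability, to any continuous path with the same starting point; see section I.8 of Bass (1998).

Put $z_i:=\log K_i$ and $V(t,z):=g(e^z)$ for $t>T$. Let $\mathcal O$ be the plane without the half-lines $[T,\infty)\times\{z_i\}$, and let $\mathcal O_d$ be the set of points at distance at least $d$ from these half-lines. The switching boundary is $\mathcal N:=\{(t,z):t<T,\ u(t,z)=0\}$.

**Lemma 3.** *a) We have $V\in C^{1,2}(\mathcal O)$, $u\in W^{1,2}_{2,\rm loc}(\mathcal O)$ and, almost everywhere,*

$$(2.3)\qquad \partial_t\Gamma(u)=-\mathcal Au,\qquad u_t+v^*(u)\,\mathcal Au=0 .$$

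*b) There is $\eta\in(0,1)$ such that on each $\mathcal O_d$, the functions $u$ and $u_z$ are bounded, $u_z$ is $\eta$-Hölder for the parabolic distance, and*

$$(2.4)\qquad |u(t',z')-u(t,z)-u_z(t,z)(z'-z)|\le C\big(|z'-z|+|t'-t|^{1/2}\big)^{1+\eta},$$

$$(2.5)\qquad u_t\le C,\qquad u_{zz}\ge-C .$$

*c) For $t$ in bounded sets, $u$, $u_z$ and the local $L^2$-norms of $u_t,u_{zz}$ are $O(e^{-cz^2})$ as $|z|\to\infty$. Moreover, $|u|\le C(T-t)^{-1/2}$ for $0\le t<T$, and $\mathcal N\subseteq\mathcal O_d$ for some $d>0$.*

**Proof.** We use three known interior estimates on parabolic cylinders.

- By the Evans–Krylov theorem, a viscosity solution of (1.4) is classical. Its first time derivative and first two space derivatives are bounded in a Hölder norm by its supremum (Wang (1992); Lieberman (1996), Chapter XIV).
- For a classical solution of $w_t+a\mathcal Aw=0$ in one space variable, with $a$ measurable and $[v_-,v_+]$-valued, the $W^{1,2}_2$-norm and a parabolic $C^{1+\eta}$-norm are bounded by $\sup|w|$ (Kruzhkov (1967); see also Krylov (2016)).
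- If $w_t+a\mathcal Aw\ge0$, then $\sup w\le C\|w\|_{L^2}$ (Lieberman (1996), Chapter VII).

By (2.2), $V-g(e^z)=O(e^{-c/(T-t)})$ away from the strikes. Hence the extended function $V$ is a viscosity solution on $\mathcal O$, and the first estimate applies. The second applies to the difference quotients of $V$ in $t$ and gives the stated regularity of $u$. Differentiating $\mathcal AV=\Gamma(u)$ in $t$ gives (2.3).

The operator $\partial_t+v^*(u)\mathcal A$ annihilates $V$ and is nonpositive on time translates of $V$. So the third estimate applies to $h^{-2}\big(2V(t,\cdot)-V(t+h,\cdot)-V(t-h,\cdot)\big)$, whose $L^2$-norm is controlled by that of $u_t$. Letting $h\to0$ gives $u_t\le C$, and (2.3) then gives $u_{zz}\ge-C$.

All these bounds are linear in $\sup|V|$ and deteriorate polynomially as the cylinder shrinks. One may also first subtract from $V$ any affine function of $e^z$. Together with (2.2), this gives the decay in c). It also gives $|u|\le Ce^{-c/\tau}$ outside fixed neighbourhoods of the strikes, where $\tau:=T-t$.

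Near $z_i$, compare $V$ with the Black–Scholes price $V^i$, for the variance $v^i:=v^*(a_i)$, of the payoff with one kink that agrees with $g$ near $K_i$. This is the value function for that payoff, so $|V-V^i|\le Ce^{-c/\tau}$ near $z_i$. Interpolating with the above Hölder bounds gives, in a fixed neighbourhood of $z_i$,

$$(2.6)\qquad |u-u^i|+|u_z-u^i_z|\le Ce^{-c/\tau},\qquad u^i:=\frac{a_iK_i\sqrt{v^i}}{2\sqrt\tau}\,\varphi\Big(\frac{z-z_i-v^i\tau/2}{\sqrt{v^i\tau}}\Big),$$

where $\varphi$ is the standard normal density. This implies $|u|\le C\tau^{-1/2}$. It also shows that $a_iu>0$ for $|z-z_i|\le d$ and $0<\tau\le d$ if $d$ is small. **q.e.d.**

From now on, $d$ is fixed as in c). Let $Q\in\mathbb P_f$. By Girsanov's theorem under finite entropy (Léonard (2012)), there is a predictable $\nu$ such that $(W+\int\lambda\,dt,\ W^\perp-\int\nu\,dt)$ is a $Q$-Brownian motion and $\frac12E_Q\int_0^T\nu^2dt\le H(Q|P)$. In particular, $\xi$ is a band process under $Q$. By (2.3), the drift of $M=u(t,\xi)$ is

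$$(2.7)\qquad \mu_t=\big(v_t-v^*(M_t)\big)\,\mathcal Au(t,\xi_t).$$

Itô's formula for $V$ gives the hedging error identity of El Karoui/Jeanblanc-Picqué/Shreve (1998),

$$\pi(B)-E_Q[B]=E_Q\int_0^T\ell(M_t,v_t)\,dt .$$

This identity holds for every absolutely continuous local martingale measure.

Let $\Delta(\alpha)$ be $\pi(B)$ minus the value of (1.3). Then $\pi(B)-p_\alpha(B)=\Delta(\alpha)+O(1/\alpha)$. Define

$$\mathcal C(Q):=E_Q\int_0^T\Big(\ell(M_t,v_t)+\frac{\nu_t^2}{2\alpha}\Big)dt .$$

For bounded predictable $\nu$, let $Q^\nu$ have the density $\mathcal E(-\int\lambda\,dW+\int\nu\,dW^\perp)_T$. Its entropy is $\frac12E_{Q^\nu}\int(\lambda^2+\nu^2)\,dt$, and so

$$(2.8)\qquad \inf_{Q\in\mathbb P_f}\mathcal C(Q)\le\Delta(\alpha)\le\mathcal C(Q^\nu)+C/\alpha .$$

The next lemma shows that $Y:=f^{-1}(v)$ can be steered along a prescribed path at a small extra cost.

**Lemma 4.** *Let $\bar y$ be an adapted, absolutely continuous, $[0,D]$-valued process with $\bar y_0=Y_0$ and bounded derivative. It may depend on $\alpha$. For large $\alpha$, there is a bounded $\nu$ such that the complement of $\Omega'_\alpha:=\{\sup_t|Y_t-\bar y_t|\le3\alpha^{-1/4}\}$ has negligible $Q^\nu$-probability and, for every $\theta>0$,*

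$$\mathcal C(Q^\nu)\le(1+\theta)\,E_{Q^\nu}\int_0^T\bar c_t\,dt+C_\theta\,\alpha^{-23/50},\qquad \bar c_t:=\ell\big(M_t,f(\bar y_t)\big)+\frac{\dot{\bar y}_t^2}{2\alpha}.$$

**Proof.** Put $\varepsilon:=\alpha^{-1/4}$ and $n:=\alpha^{13/25}$. Let $\tilde y$ be the projection of $\bar y$ on $[2\varepsilon,D-2\varepsilon]$, let $U:=Y-\tilde y$, and let $\zeta$ be the first time when $|U|=\varepsilon$.

Inside $(0,D)$, the process $Y$ has bounded diffusion coefficients and $Q^\nu$-drift $b_t+\nu_t$. Here $b$ does not depend on $\nu$, and $|b|\le C/\min(Y,D-Y)$. Choose

$$\nu:=(\dot{\tilde y}-nU-b)\,I_{\{t\le\zeta\}}.$$

Then $|\nu|\le|\dot{\bar y}|+C\alpha^{27/100}$, and $U$ has drift $-nU$ up to $\zeta$. For small $c$, the drift of $e^{cnU^2}$ is at most $Cn$. Hence $Q^\nu[\zeta\le T]\le Cne^{-cn\varepsilon^2}$, which is negligible.

The functions $\sqrt{v_+-f}$ and $\sqrt{f-v_-}$ are Lipschitz. Before $\zeta$, we therefore have

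$$\ell(M,v)\le(1+\theta)\,\ell\big(M,f(\bar y)\big)+C_\theta|M|\varepsilon^2 .$$

Since $\int_0^T|M|\,dt\le C$ by Lemma 3, the assertion follows. **q.e.d.**

We next study the zeros of $u$. The method goes back to Sturm. The theorem of Angenent (1988) does not apply because the coefficient in (2.3) is discontinuous, so we argue directly. A function has at least $n$ *sign changes* if it takes strictly alternating signs at $n+1$ ordered points.

**Lemma 5.** *a) For all $t<T$ and $a\in\mathbb R$, the function $u(t,\cdot)-a$ has at most $2N$ sign changes.*

*b) There is a finite set $F\subseteq[0,T]$ containing $T$ such that for every compact $I\subseteq[0,T]\setminus F$, the set $\mathcal N\cap(I\times\mathbb R)$ is compact and $u_z\ne0$ on it. In particular, $\mathcal N\cap([0,T]\times\mathbb R)$ is a Lebesgue null set.*

**Proof.** Call a band process with $v_t=v^*(u(t,\xi_t))$ *optimal*, whatever its starting point. By (2.3), every function $w=u-a-a'e^z$ is a local martingale along it.

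1\) Let $t_1<t_2<T$. We claim that $w(t_1,\cdot)$ has no more sign changes than $w(t_2,\cdot)$. This holds on $\mathbb R$ if $a'=0$. It holds on a compact interval if $w$ does not vanish at its endpoints during $[t_1,t_2]$.

Indeed, start the optimal process at time $t_1$ at a point where $w\neq0$. With positive probability, the bounded martingale $w$ keeps its sign until $t_2$ or until an endpoint is reached. In the latter case, continue the path along that endpoint. Paths carrying opposite signs cannot meet, so they keep their order up to $t_2$. This proves the claim.

2\) Fix $a\ne0$. For $t$ near $T$, the equation $u(t,\cdot)=a$ has solutions only near the strikes. At a solution near $z_i$, (2.6) shows that $u_z$ is nonzero and has the sign of $u^i_z$. So there is at most one solution on each side of the centre of $u^i$. Together with 1), this proves a) for $a\ne0$. Letting $a\to0$ gives the case $a=0$.

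3\) We show by logarithmic convexity that $u(t,\cdot)\not\equiv0$ for $t<T$. Put $A(t):=\int u\,\Gamma(u)\,e^{-z}dz$. By (2.3) and Lemma 3 c),

$$A'=2\int\frac{uu_t}{v^*(u)}e^{-z}dz=\int u_z^2e^{-z}dz,\qquad A''=4\int\frac{u_t^2}{v^*(u)}e^{-z}dz .$$

Hence $(A')^2\le AA''$, and $\log A$ is convex where $A>0$. Since $A>0$ near $T$, it cannot reach zero at an earlier time.

4\) By 1) and 2), the number $n(t)$ of sign changes of $u(t,\cdot)$ is nondecreasing and bounded. Let $F$ consist of $T$ and the discontinuities of $n$ in $[0,T)$.

Fix $t_0\in[0,T]\setminus F$ and put $n:=n(t_0)$. By 3), we can choose $p_0<\dots<p_n$ at which $u(t_0,\cdot)$ has strictly alternating signs. For $t$ in a neighbourhood of $t_0$, these signs and the number $n(t)$ are unchanged. So $u$ has no sign change on the two outer half-lines and exactly one on each $[p_j,p_{j+1}]$.

By the martingale property and the support theorem, $u$ has no zeros on the outer half-lines. This gives the compactness in b). Similarly, $u(t,\cdot)$ has no zero between an endpoint of $[p_j,p_{j+1}]$ and a point of that interval with the same strict sign, because $u$ keeps that weak sign between these two points for a short time after $t$. Thus the zeros of $u(t,\cdot)$ in $[p_j,p_{j+1}]$ form an interval.

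5\) Suppose for definiteness that $u(t_0,p_j)<0<u(t_0,p_{j+1})$. We claim that at some time $t_1>t_0$ in our neighbourhood, there is a zero in $[p_j,p_{j+1}]$ with $u_z\ne0$.

Otherwise, $u^+$ belongs to $W^{1,2}_2$ on a rectangle $(t_0,t_0+\varepsilon)\times(p_j,p_{j+1})$ and is annihilated by $\partial_t+v^*(u)\mathcal A$. It is then a martingale along the optimal process. If we start where $u<0$, this martingale vanishes identically. But it becomes positive with positive probability by the support theorem, a contradiction.

By 4), the zero at time $t_1$ is the only one in $[p_j,p_{j+1}]$. Now suppose that $u=u_z=0$ at $(t_0,\bar z)$ with $\bar z\in(p_j,p_{j+1})$. For small $\varepsilon>0$, the function $w:=u-\varepsilon(e^z-e^{\bar z})$ has exactly one sign change in $[p_j,p_{j+1}]$ at time $t_1$. It also has the signs of $u$ at the endpoints during $[t_0,t_1]$. At time $t_0$, it is positive just to the left of $\bar z$ and negative just to the right. It therefore has at least three sign changes, which contradicts 1). **q.e.d.**

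The next estimate is what allows us to cross the times in $F$. For $h,w>0$, let $S(h,w)$ be the set of $(t,z)\in\mathcal O_{d/2}$ such that

$$\min|u|\le h/2\quad\text{and}\quad\max|u|\ge h\qquad\text{on }\mathcal R(t,z):=[t,t+w^2]\times[z-w,z+w].$$

**Lemma 6.** *There are $w_0,C_0,C>0$ with the following property. For $w\le w_0$, the set $S(h,w)$ is empty unless $h\le C_0w$. For every band process and every interval $I\subseteq[0,T]$,*

$$(2.9)\qquad E\int_II_{S(h,w)}(t,\xi_t)\,dt\le C\,|I|^{1/4}\,w\,(h/w)^{-11/20}.$$

**Proof.** The first assertion follows from (2.4). Write $S:=S(h,w)$ and $k:=h/w\le C_0$. Put

$$l:=C_1k^{-1/10},\qquad b:=\max\big(w,\,c_0k|I|^{1/2}\big),$$

where $C_1$ is chosen large and then $c_0$ small. We may assume that $w^2\le|I|$ and $lb\le d/8$, since otherwise the trivial bound $|I|$ gives (2.9). All points considered below then lie in $\mathcal O_{d/4}$.

Divide the plane into boxes $\Pi=[jb^2,(j+1)b^2]\times[ib,(i+1)b]$, with enlargements $\Pi^*=[jb^2,(j+2)b^2]\times[(i-1)b,(i+2)b]$.

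1\) *There is $c_1>0$ such that for $(t,z)\in S$, the rectangle $\mathcal R(t,z)$ contains a point with $|u|\le2h$ and $|u_z|\ge c_1k$.* We call such a point steep.

Suppose there is none, and suppose for definiteness that $u$ takes the values $h/2$ and $h$ on the rectangle. If $|u(s,\cdot)|\le h$ somewhere on $[z-w,z+w]$, then $u(s,\cdot)$ oscillates there by at most $2c_1h$. For small $c_1$, there is thus a time interval during which $u(s,z)$ passes from one end of $[0.6h,0.9h]$ to the other without leaving it.

Let $\chi$ be a smooth probability density supported in $(z-w,z+w)$ with $\int|\chi'|\le C/w$. Over that time interval, $\int\chi\,\Gamma(u)$ changes by at least $(0.3-4c_1)h/v_+$. By (2.3), its derivative is $\frac12\int(\chi'+\chi)u_z$. So it changes by at most $Cc_1kw=Cc_1h$, which is impossible for small $c_1$.

2\) *The expected time spent in $S\cap\Pi$ is at most $Cw/b$ times the expected time spent in $\Pi^*$.*

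This is trivial if $b=w$, so let $b\le c_0\sqrt T\,k$. Let $(t,z)$ and $(t',z')$ be steep points of $\Pi^*$ with $u_z>0$, $t'\le t$ and $z'>z$. Since $c_0$ is small, (2.5) gives

$$2h\ge u(t',z')\ge u(t,z')-C(t-t')\ge-2h+\tfrac12c_1k(z'-z)-C(t-t').$$

Hence $z'-C_2(t-t')/k\le z+Cw$ for a constant $C_2$. This inequality is obvious if $z'\le z$.

Let $\zeta(t)$ be the supremum of $z'-C_2(t-t')/k$ over the steep points of $\Pi^*$ with $u_z>0$ and $t'\le t$, together with the corner $(jb^2,(i-1)b)$. Then $\zeta(t)+C_2t/k$ is nondecreasing, so the total variation of $\zeta$ is at most $C(b+b^2/k)\le Cb$. Every steep point $(t,z)$ of $\Pi^*$ with $u_z>0$ satisfies $|z-\zeta(t)|\le Cw$. A second curve of the same kind covers the steep points with $u_z<0$.

The times $t$ for which either curve varies by more than $w$ on $[t,t+w^2]$ have measure at most $Cwb$. At all other times, 1) shows that $S\cap\Pi$ lies within distance $Cw$ of one of the curves.

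Choose a smooth convex $\Phi$ with $\Phi''\ge1$ on $[-Cw,Cw]$ and $|\Phi'|\le C'w$. Apply Itô's formula to $\Phi(\xi-\zeta)$ from the first visit to $\Pi$ until time $(j+1)b^2$. This bounds the conditional expected time with $|\xi-\zeta|\le Cw$ by $Cwb$. On the other hand, (2.2) shows that the conditional expected time in $\Pi^*$ after that visit is at least $cb^2$. This proves 2).

3\) *For each $j$, at most $Cl$ boxes meet $S$.*

Let $(t,z)\in S\cap\Pi$. Choose $a=\pm3h/4$ so that $u-a$ takes both values $\pm h/4$ on $\mathcal R(t,z)$. Put $b':=\min(b,c_2k^{1/\eta})$. For small $c_2$, Hölder continuity gives $|u_z|\ge c_1k/2$ within spatial distance $b'$ of a steep point.

If $h\le c_1kb'/12$, move by $\pm b'$ from the steep point given by 1). Otherwise use the two points where $u-a=\pm h/4$. In either case, we find two points at which

$$u-a\ge m\quad\text{and}\quad u-a\le-m,\qquad m:=ck^{1+1/\eta}b .$$

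They lie within spatial distance $2b$ of $z$, at times between $jb^2$ and $t^*:=(j+2)b^2$.

On $[jb^2,t^*]\times[z-lb,z+lb]$, we have $|u-a|\le Clb$. Suppose that $u(t^*,\cdot)-a$ has no sign change on $[z-lb,z+lb]$. Start the optimal process at whichever of our two points has the opposite sign. Optional stopping and (2.2) give $m\le Clb\,e^{-cl^2}$, which is false for large $C_1$.

Hence $t^*<T$, and the interval contains a sign change. By Lemma 5 a), at most $2N$ such intervals can be disjoint for each of the two values of $a$. This proves 3).

4\) Consider the boxes that meet $S\cap(I\times\mathbb R)$. Their enlargements have bounded overlap and, by 3), total area at most $Clb|I|$. By 2) and (2.1), the left-hand side of (2.9) is at most

$$C\,\frac wb\,\big(lb|I|\big)^{1/2}\le Cw\,|I|^{1/4}k^{-11/20}.$$

**q.e.d.**

**Lemma 7.** *We have $J(1)>0$. The infimum in (1.6) is unchanged if $y$ may be any absolutely continuous $[0,D]$-valued process adapted to a filtration in which $Z$ is a Brownian motion.*

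**Proof.** If $J(1)=0$, a subsequence of a minimizing sequence converges uniformly in $L^2$ to a constant $y$. This constant satisfies $\ell(1,f(y))=\ell(-1,f(y))=0$, which is impossible.

Now take a control $y$ of the more general kind with finite cost. Interpolate $s\mapsto y_{(s-h)^+}$ linearly on a grid of mesh $h$. As $h\to0$, the paths converge uniformly, and their derivatives converge in $L^2(ds)$ with norms bounded by that of $\dot y$. So the costs converge.

For fixed $h$, the value at $(i+1)h$ is chosen at time $ih$. This is a finite-step Markov decision problem with state $(Z_{ih},y_{ih})$, compact action set and continuous costs. Backward induction gives an optimal Borel feedback. It is adapted to $Z$ and has derivative at most $D/h$. **q.e.d.**

## 3. Proof of Theorems 1 and 2

Put $\delta:=\alpha^{-1/5}$. Let $\Omega_\alpha$ be the event that $|\xi_t-\xi_s|\le\delta^{1/4}$ whenever $|t-s|\le(D+1)\delta$. By (2.2), its complement has negligible probability, uniformly over $\mathbb P_f$. On $\Omega_\alpha$, Lemma 3 gives for large $\alpha$

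$$(3.1)\qquad (t,\xi_t)\in\mathcal O_{d/2}\ \text{ and }\ |M_t|\le C\delta^{1/4}\quad\text{within time }(D+1)\delta\text{ of any zero of }M .$$

Fix $R>0$ and a small $\varepsilon>0$. Let $I:=\{t\in[0,T]:\operatorname{dist}(t,F)\ge\varepsilon\}$, and let $\Xi_I$ be the quantity (1.5) with the integral restricted to $I$.

We cover the zeros of $M$ in $I$ by *cycles* $[\tau_j,\sigma_j]$. Put $\sigma_0:=0$ and $\tau_j:=\inf\{t\ge\sigma_{j-1}:t\in I,\ M_t=0\}$. If $\tau_j<\infty$, set

$$\kappa_j:=|u_z(\tau_j,\xi_{\tau_j})|,\qquad r_j:=\delta\kappa_j^{-1/5}.$$

Introduce a new clock and a rescaled process by

$$s=\frac1{r_j^2}\int_{\tau_j}^tv_{t'}\,dt',\qquad Z^j_s=\frac{\operatorname{sign}u_z(\tau_j,\xi_{\tau_j})}{r_j}\int_{\tau_j}^t\frac{dX}X .$$

Let $\sigma_j$ be the time at which $s=R$. Sums over $j$ always run over the cycles that occur.

By Lemma 5, the $\kappa_j$ lie in a compact subset of $(0,\infty)$ depending on $I$. So each cycle has a length of order $\delta^2$. Under every $Q\in\mathbb P_f$, the process $Z^j$ is a Brownian motion in the time-changed filtration, independent of $\mathcal F_{\tau_j}$. By the definitions and (2.4), we have during the $j$-th cycle

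$$(3.2)\qquad dt=\frac{r_j^2}{v_t}\,ds,\qquad \kappa_jr_j^3=\frac1{\alpha r_j^2},\qquad M_t=\kappa_jr_j\Big(Z^j_s+O\big(\delta^\eta(1+|Z^j_s|^2)\big)\Big).$$

**Lemma 8.** *Let $Q^\alpha\in\mathbb P_f$, with expectations $E^\alpha$, satisfy $E^\alpha\int_0^T\ell(M,v)\,dt\to0$. Then*

$$E^\alpha\int_0^T|v-v^*(M)|\,dt\to0,\qquad E^\alpha\int_0^{T'}|\mu|\,dt\to0\quad\text{for }T'<T,$$

*the law of $\xi$ converges to $Q^*$, and*

$$(3.3)\qquad \delta^{-2}E^\alpha\sum_j\kappa_jr_j^3=E^\alpha\sum_j\kappa_j^{3/5}r_j\longrightarrow\frac{\Xi_I}{m_R}.$$

**Proof.** By Lemma 5, (2.1) and (2.2), the expected time with $|M|\le a$ tends to zero as $a\to0$, uniformly in $\alpha$. Since $\ell(M,v)\ge c|M|\,|v-v^*(M)|$, the first assertion follows. For the second, split $\mathcal Au$ in (2.7) into a bounded part and a part that is small in $L^2$, and use (2.1).

The laws of $\xi$ are tight. Every limit point satisfies the unconditional form of (2.1), and so spends no time in $\mathcal N$. The coefficient $v^*(u)$ is continuous off $\mathcal N$. Hence every limit point solves the martingale problem defining $Q^*$ and equals $Q^*$.

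For smooth $\psi$ with compact support in $[0,T)\times\mathbb R$, Tanaka's formula gives

$$E^\alpha\int\psi\,dL=-\psi(0,\xi_0)|M_0|-E^\alpha\int\Big(|u|(\psi_t+v\mathcal A\psi)+\operatorname{sign}(u)\,(v\psi_zu_z+\psi\mu)\Big)dt .$$

Up to $o(1)$, we may drop $\mu$ and replace $v$ by $v^*(u)$. The integrand is then bounded and continuous off $\mathcal N$. Hence $E^\alpha\int\psi\,dL\to E^*\int\psi\,dL$, and this extends to continuous $\psi$ with compact support.

Choose such a $\psi\ge0$ which equals $|u_z|^{-2/5}$ on $\mathcal N$ at all times near $I$. The cycles cover the zeros of $M$ in $I$ and lie in shrinking neighbourhoods of $I$. Since $dL$ charges no fixed time under $Q^*$, we get $E^\alpha\sum_j\int_{\tau_j}^{\sigma_j}\psi\,dL\to\Xi_I$.

On $\Omega_\alpha$, the function $\psi$ varies by $o(1)$ during each cycle. Moreover, $L_{T'}$ is bounded in $L^2(Q^\alpha)$ by Tanaka's formula and (2.1). Therefore

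$$E^\alpha\sum_j\kappa_j^{-2/5}(L_{\sigma_j}-L_{\tau_j})\to\Xi_I .$$

Finally, Tanaka's formula and (3.2) give, with a uniform $o(1)$,

$$E^\alpha[L_{\sigma_j}-L_{\tau_j}\,|\,\mathcal F_{\tau_j}]=\kappa_jr_j\big(m_R+o(1)\big)-E^\alpha\Big[\int_{\tau_j}^{\sigma_j}\operatorname{sign}(M)\,\mu\,dt\,\Big|\,\mathcal F_{\tau_j}\Big].$$

Multiplying by $\kappa_j^{-2/5}$ and summing proves (3.3). **q.e.d.**

**Proof of Theorem 1.** Steps 1) to 4) give the upper bound and step 5) gives the lower bound.

1\) *Construction of a measure.* Choose a control $y^\circ$ in (1.6) with cost at most $J(R)+1$. From any initial point, one can move at unit speed in the direction of $y^\circ_0$ until one meets $y^\circ$, and then follow $y^\circ$. The first phase lasts at most a time $D$. So the resulting control has cost at most $J(R)+C$, with $C$ independent of $R$ and of the initial point.

We define a path $\bar y$ starting at $Y_0$. During the $j$-th cycle, it follows this control in the clock $s$, driven by $Z^j$ and started from $\bar y_{\tau_j}$. Outside the cycles, it *relaxes*. This means that it moves towards $D$ if $M_t>0$ and towards $0$ if $M_t<0$, at the speed

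$$\sqrt{\alpha\,\bar m_t},\qquad \bar m_t:=(|M_t|\vee\delta^3)\wedge1,$$

and it rests when it has reached that endpoint or when $M_t=0$. Formally, one applies the Skorokhod map for $[0,D]$ to the integral of the signed speed.

Call a relaxation time $t$ *late* if $M_t\ne0$ and $\bar y_t$ is not at its target endpoint. During relaxation, $\bar c_t\le C(|M_t|+\delta^3)$ at late times, and $\bar c_t=0$ at almost all other times. The speed is at least $1/\delta$, so crossing $[0,D]$ takes at most a time $D\delta$.

Let $Q^\alpha$ be the measure that Lemma 4 associates with $\bar y$. On $\Omega_\alpha$, (3.1) applies during the cycles and at all late times $t>D\delta$. Hence $E^\alpha\int\ell(M,v)\,dt\to0$, and Lemma 8 applies. Since $\int_0^T\bar c\,dt\le C$ for large $\alpha$, we may ignore the complement of $\Omega_\alpha\cap\Omega'_\alpha$ below.

2\) *The cycles.* On $\Omega'_\alpha$, we have $v=f(\bar y)+O(\alpha^{-1/4})$. Thus (3.2) turns $\int_{\tau_j}^{\sigma_j}\bar c\,dt$ into $\kappa_jr_j^3$ times the integral in (1.6), up to an error with conditional expectation $o(\kappa_jr_j^3)$. By (3.3),

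$$(3.4)\qquad \limsup_{\alpha\to\infty}\delta^{-2}E^\alpha\sum_j\int_{\tau_j}^{\sigma_j}\bar c\,dt\le\frac{J(R)+C}{m_R}\,\Xi_I .$$

3\) *Late times before the first zero of a relaxation period.* After $\sigma_j$, these times form one interval $I_j$ of length at most $D\delta$, on which $\bar y$ is monotone. Hence

$$\int_{I_j}\bar c\,dt\le C\alpha^{-1/2}\int_{I_j}\sqrt{\bar m}\,|d\bar y|\le C\delta^{5/2}\Big(\delta^{3/2}+\sup_{I_j}|M|^{1/2}\Big).$$

For $j=0$, this is $O(\delta^{5/2})$. For $j\ge1$, the process $M$ keeps its sign on $I_j$. Lenglart's inequality therefore bounds the expectation of the supremum by $3E^\alpha A_j^{1/2}$, where $A_j:=|M_{\sigma_j}|+\int_{I_j}|\mu|\,dt$.

Let $n$ be the number of cycles. Lemma 8 and (3.2) give

$$\limsup\delta\,E^\alpha n\le C_I/m_R,\qquad \limsup E^\alpha\sum_jA_j\le C_I,$$

with $C_I$ independent of $R$. By the Cauchy–Schwarz inequality, the expected cost of all the $I_j$ is at most $\big(C_Im_R^{-1/2}+o(1)\big)\delta^2$.

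4\) *The other late times.* Such a time $t$ follows a zero of $M$ in the same relaxation period, by at most $D\delta$. That zero lies outside $I$, since it did not start a cycle. For large $\alpha$, these late times are thus contained in $\#F$ intervals of length at most $3\varepsilon$.

Times with $|M_t|\le4\delta^3$ cost $O(\delta^3)$ in total. At the other times, $h\le|M_t|<2h$ for some $h=2^i\delta$ with $i\in\mathbb Z$ and $2\delta^3\le h\le1$. Define $r=r(h)$ by

$$r^2:=D(\alpha h/2)^{-1/2}\le D\delta,\qquad\text{so that}\quad r=c\,\delta\,2^{-i/4}.$$

Then $|M|\le h/2$ somewhere in $[(t-r^2)^+,t]$. Indeed, either this interval contains the last zero, or $\bar y$ relaxes throughout it. In the second case, $|M|>h/2$ would have brought $\bar y$ to its target.

Suppose that $t\ge r^2$. Let $l$ be the smallest positive integer such that $|\xi-\xi_{t-r^2}|\le lr$ on $[t-r^2,t]$. On $\Omega_\alpha$, we have $lr\le w_0$ and, by (3.1),

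$$(t-r^2,\xi_{t-r^2})\in S(h,lr).$$

By (2.2), each value of $l$ has probability at most $Ce^{-cl^2}$ given $\mathcal F_{t-r^2}$. The condition $h\le C_0lr$ means that $2^{5i/4}\le Cl$. Lemma 6 therefore bounds the expected cost by

$$C\varepsilon^{1/4}\sum_{l\ge1}e^{-cl^2}\sum_{i:\,2^{5i/4}\le Cl}h^{9/20}(lr)^{31/20}=C\varepsilon^{1/4}\delta^2\sum_{l\ge1}l^{31/20}e^{-cl^2}\sum_{i:\,2^{5i/4}\le Cl}2^{i/16}\le C\varepsilon^{1/4}\delta^2 .$$

Here $C$ depends neither on $\varepsilon$ nor on $R$.

For $t<r^2$, define $l$ from the interval $[0,r^2]$. Again $h\le Clr$ by (2.4). These times cost at most $C\sum_le^{-cl^2}\sum_{i:\,2^{5i/4}\le Cl}hr^2=O(\delta^3)$.

Combining 2) to 4) with Lemma 4 and (2.8), and letting $\theta\to0$, we obtain

$$(3.5)\qquad \limsup_{\alpha\to\infty}\delta^{-2}\Delta(\alpha)\le\frac{J(R)+C}{m_R}\,\Xi_I+C_Im_R^{-1/2}+C\varepsilon^{1/4}<\infty .$$

5\) *The lower bound.* By (2.8), we can choose new measures $Q^\alpha\in\mathbb P_f$ with $\mathcal C(Q^\alpha)\le\Delta(\alpha)+\delta^3$. By (3.5), Lemma 8 applies to them.

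Fix $\theta>0$. Choose a smooth $\psi$ on $[0,D]$ which is constant near each endpoint and satisfies $0\le\psi'\le1$ and $|\psi(y)-y|\le\theta$. Under $Q^\alpha$,

$$d\psi(Y)=\psi'(Y)\,\nu\,dt+dU,$$

where the Itô process $U$ has coefficients bounded by $C_\theta$.

During the $j$-th cycle, let $y$ be the projection on $[0,D]$ of $\psi(Y_{\tau_j})+\int_{\tau_j}^t\psi'(Y)\,\nu\,dt'$. Freeze it when $|U-U_{\tau_j}|$ first reaches $\theta$, and view it in the clock $s$. Before freezing, we have $|y-Y|\le2\theta$ and $|\dot y_s|\le r_j^2|\nu_t|/v_t$. So (3.2) gives

$$\frac{\nu_t^2}{2\alpha}\,dt\ge\kappa_jr_j^3\,(1-C\theta)\,\tfrac12f(y_s)\,\dot y_s^2\,ds,$$

$$\ell(M_t,v_t)\,dt\ge\kappa_jr_j^3\Big(\frac{\ell(Z^j_s,f(y_s))}{f(y_s)}-C\theta|Z^j_s|-C\delta^\eta\big(1+|Z^j_s|^2\big)\Big)ds .$$

The conditional probability of freezing is $O(\delta^2)$. After freezing, the integrand in (1.6) is at most $C|Z^j_s|$. By Lemma 7, the conditional expected cost of the cycle is therefore at least

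$$\kappa_jr_j^3\big(J(R)-C_R\theta-o(1)\big),$$

uniformly in $j$. Summing over $j$, using (3.3) and letting $\theta\to0$ yields

$$(3.6)\qquad \liminf_{\alpha\to\infty}\delta^{-2}\Delta(\alpha)\ge\frac{J(R)}{m_R}\,\Xi_I .$$

6\) *Conclusion.* If all $a_i$ have the same sign, $u$ has no zeros before $T$ and $\Xi(B)=0$. Otherwise, (2.6) shows that $u(t,\cdot)$ takes both signs for $t$ near $T$. By the support theorem, $E^*L_t=E^*|M_t|-|E^*M_t|>0$, and so $\Xi(B)>0$.

As $\varepsilon\to0$, we have $\Xi_I\uparrow\Xi(B)$. Since $J(1)>0$, we have $\Lambda>0$, and (3.5) and (3.6) show that $\Xi(B)<\infty$. The same two inequalities, applied to any portfolio with weights of both signs, show that $\Lambda<\infty$.

Taking the supremum over $R$ and $\varepsilon$ in (3.6) gives the lower bound $\Lambda\,\Xi(B)$. Letting first $R\to\infty$ and then $\varepsilon\to0$ in (3.5) gives the same upper bound. Since $\pi(B)-p_\alpha(B)=\Delta(\alpha)+O(1/\alpha)$, the proof is complete. **q.e.d.**

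**Proof of Theorem 2.** We treat positive weights. For negative weights, exchange the two endpoints and replace $u$ by $|u|$. Put $U:=v_+-v$, so that $\ell(M,v)=MU/v_+$.

Fix $v_1\in(v_-,v_0)$. Choose $\chi\in C^2[v_-,v_+]$ with $\chi(v_+)=0$ and

$$0\le-\chi'(v)\le\frac1{\gamma(v)\sqrt{v-v_-}},\qquad\text{with equality on the right for }v\ge v_1 .$$

Then $A:=-\chi'\gamma q$ satisfies $0\le A(v)\le\sqrt U$, with equality on the right for $v\ge v_1$.

Let $Q^\alpha$ satisfy the assumption of Lemma 8, so that $E^\alpha\int U\,dt\to0$. Let $\psi$ be smooth and bounded with bounded derivatives. The functions $\chi$ and $q$ vanish at $v_+$, so Itô's formula for $\psi(t,\xi)\chi(v)$ gives

$$(3.7)\qquad E^\alpha\Big[\int_0^T\psi A(v)\,\nu\,dt+\psi(T,\xi_T)\chi(v_T)\Big]\to\mathcal L(\psi):=\psi(0,\xi_0)\chi(v_0)+\chi'(v_+)\beta(v_+)\,E^*\int_0^T\psi\,dt .$$

The limit asserted in the theorem is $\sqrt{2/v_+}\,\mathcal L(\sqrt u)$.

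1\) For the lower bound, choose $Q^\alpha$ with $\mathcal C(Q^\alpha)\le\Delta(\alpha)+1/\alpha$. Let $0\le\psi\le\sqrt u$ have compact support in $[0,T)\times\mathbb R$. Then

$$\frac{MU}{v_+}+\frac{\nu^2}{2\alpha}\ge\sqrt{\frac2{\alpha v_+}}\,\psi A(v)\,\nu .$$

By (3.7), $\liminf\sqrt\alpha\,\Delta(\alpha)\ge\sqrt{2/v_+}\,\mathcal L(\psi)$. Now let $\psi\uparrow\sqrt u$.

2\) For the upper bound, fix a small $\varepsilon>0$. Let $\phi(t)$ be a smooth $[0,1]$-valued function which equals $1$ on $[0,T-\varepsilon^2]$ and $0$ near $T$. Put

$$\psi:=\sqrt{\phi u+\varepsilon},\qquad \nu:=\sqrt{2\alpha/v_+}\;\psi\sqrt U,\qquad Q^\alpha:=Q^\nu .$$

As long as $v\ge v_1$, the process $U$ has drift at most $C-c\sqrt{\alpha\varepsilon}\,U$ and squared diffusion coefficient at most $CU$, with constants independent of $\varepsilon$. For large $\alpha$, the drift of $\exp(\alpha^{1/4}U)$ is then at most $C\alpha^{1/4}$. So $v$ reaches $v_1$ only with negligible probability, and consequently

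$$E^\alpha U_t\le Ce^{-c\sqrt{\alpha\varepsilon}\,t}+C(\alpha\varepsilon)^{-1/2}.$$

In particular, (3.7) applies. For $v\ge v_1$, we have

$$\ell(M,v)+\frac{\nu^2}{2\alpha}\le\sqrt{\frac2{\alpha v_+}}\,\psi A(v)\,\nu+\frac{CU}{\sqrt{T-t}}\,I_{\{t>T-\varepsilon^2\}} .$$

Thus (2.8) and (3.7) give $\limsup\sqrt\alpha\,\Delta(\alpha)\le\sqrt{2/v_+}\,\mathcal L(\psi)+C\sqrt\varepsilon$. Letting $\varepsilon\to0$ completes the proof. **q.e.d.**

## 4. Applications and limitations

### 4.1. Hedging and calibration near the superreplication price

Theorem 1 bounds the probability of a shortfall when the initial capital is slightly below $\pi(B)$. It also determines how much entropy is needed to calibrate the model to a price that close to $\pi(B)$. Let $\vartheta^*_\alpha$ be the optimal strategy in (1.3).

**Corollary 9.** *Assume (1.1) and (1.2), and let the weights $a_i$ take both signs. Put*

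$$K:=\Lambda\,\Xi(B),\qquad \alpha(\varepsilon):=\Big(\frac{3K}{5\varepsilon}\Big)^{5/2},\qquad c_B:=\frac23\Big(\frac{3K}5\Big)^{5/2}.$$

*Then, as $\varepsilon\to0$,*

$$(4.1)\qquad P\big[\pi(B)-\varepsilon+G_T(\vartheta^*_{\alpha(\varepsilon)})<B\big]\le\exp\big(-(c_B+o(1))\,\varepsilon^{-3/2}\big),$$

$$(4.2)\qquad \inf\big\{H(Q|P):Q\in\mathbb P_f,\ E_Q[B]\ge\pi(B)-\varepsilon\big\}\sim c_B\,\varepsilon^{-3/2}.$$

**Proof.** By (1.3) and Markov's inequality, the probability in (4.1) is at most $\exp\big(-\alpha(\Delta(\alpha)-\varepsilon)\big)$ with $\alpha=\alpha(\varepsilon)$. By (1.3), the infimum in (4.2) is at least $\alpha(\Delta(\alpha)-\varepsilon)$. Theorem 1 shows that this quantity is asymptotic to $c_B\varepsilon^{-3/2}$. This proves (4.1) and the lower bound in (4.2).

Let $Q_\alpha$ be the maximizer in (1.3). The function $\alpha\Delta(\alpha)$ is concave and asymptotic to $K\alpha^{3/5}$, and $\pi(B)-E_{Q_\alpha}[B]$ is a supergradient at $\alpha$. Comparison with difference quotients gives

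$$\pi(B)-E_{Q_\alpha}[B]\sim\tfrac35K\alpha^{-2/5},\qquad\text{hence}\qquad H(Q_\alpha|P)\sim\tfrac25K\alpha^{3/5}.$$

For fixed $\theta>0$ and small $\varepsilon$, the measure $Q_{(1+\theta)\alpha(\varepsilon)}$ is therefore feasible in (4.2). Letting $\theta\to0$ gives the upper bound. **q.e.d.**

### 4.2. Scope of the results

The constant $\Lambda$ is characterized by (1.6) and (1.7), but we have no closed form for it. The estimate (4.1) is an upper bound, and we do not claim that it is optimal among all strategies.

The proofs use three features of the setting. Lemmas 3, 5 and 6 rely on a single space variable. The form (1.2) bounds the number of sign changes and keeps the switching boundary away from the singularities of the payoff. The square-root factor in (1.1) makes the cost of holding the variance near an endpoint smaller than the cost of switching. Our theorems therefore make no assertion about several assets, digital or path-dependent claims, or models with unbounded variance.

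## References

D. Ackerer, D. Filipović and S. Pulido (2018), "The Jacobi Stochastic Volatility Model", *Finance and Stochastics 22*, 667–700

S. Angenent (1988), "The Zero Set of a Solution of a Parabolic Equation", *Journal für die reine und angewandte Mathematik 390*, 79–96

M. Anthropelos, S. Robertson and K. Spiliopoulos (2017), "The Pricing of Contingent Claims and Optimal Positions in Asymptotically Complete Markets", *Annals of Applied Probability 27*, 1778–1830

M. Avellaneda, A. Levy and A. Parás (1995), "Pricing and Hedging Derivative Securities in Markets with Uncertain Volatilities", *Applied Mathematical Finance 2*, 73–88

R. F. Bass (1998), "Diffusions and Elliptic Operators", *Springer*

D. Becherer, S. Hesse and L. Tangpi (2026), "Super- and Quadratic-Hedging Mean-Field Games as Risk Aversion Limits of Portfolio Games", *preprint, arXiv:2612.00558*

J. Cai, M. Rosenbaum and P. Tankov (2017), "Asymptotic Lower Bounds for Optimal Tracking: A Linear Programming Approach", *Annals of Applied Probability 27*, 2455–2514

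L. Carassus and M. Rásonyi (2011), "Risk-Averse Asymptotics for Reservation Prices", *Annals of Finance 7*, 375–387

J. Cvitanić, H. Pham and N. Touzi (1999), "Super-Replication in Stochastic Volatility Models under Portfolio Constraints", *Journal of Applied Probability 36*, 523–545

F. Delbaen, P. Grandits, T. Rheinländer, D. Samperi, M. Schweizer and C. Stricker (2002), "Exponential Hedging and Entropic Penalties", *Mathematical Finance 12*, 99–123

Y. Dolinsky and X. Zhang (2025), "Scaling Limits for Exponential Hedging in the Brownian Framework", *preprint, arXiv:2502.17186*

N. El Karoui, M. Jeanblanc-Picqué and S. E. Shreve (1998), "Robustness of the Black and Scholes Formula", *Mathematical Finance 8*, 93–126

S. N. Kruzhkov (1967), "Nonlinear Parabolic Equations with Two Independent Variables", *Trudy Moskovskogo Matematicheskogo Obshchestva 16*, 329–346

N. V. Krylov (1980), "Controlled Diffusion Processes", *Springer*

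N. V. Krylov (2016), "On Parabolic Equations in One Space Dimension", *Communications in Partial Differential Equations 41*, 644–664

C. Léonard (2012), "Girsanov Theory under a Finite Entropy Condition", *Séminaire de Probabilités XLIV, Lecture Notes in Mathematics 2046, Springer*, 429–465

G. M. Lieberman (1996), "Second Order Parabolic Differential Equations", *World Scientific*

T. J. Lyons (1995), "Uncertain Volatility and the Risk-Free Synthesis of Derivatives", *Applied Mathematical Finance 2*, 117–133

M. Mania and M. Schweizer (2005), "Dynamic Exponential Utility Indifference Valuation", *Annals of Applied Probability 15*, 2113–2143

M. Musiela and T. Zariphopoulou (2004), "An Example of Indifference Prices under Exponential Preferences", *Finance and Stochastics 8*, 229–239

S. Robertson (2017), "Pricing for Large Positions in Contingent Claims", *Mathematical Finance 27*, 746–778

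R. Rouge and N. El Karoui (2000), "Pricing via Utility Maximization and Entropy", *Mathematical Finance 10*, 259–276

R. Sircar and T. Zariphopoulou (2005), "Bounds and Asymptotic Approximations for Utility Prices when Volatility is Random", *SIAM Journal on Control and Optimization 43*, 1328–1353

D. W. Stroock and S. R. S. Varadhan (1979), "Multidimensional Diffusion Processes", *Springer*

L. Wang (1992), "On the Regularity Theory of Fully Nonlinear Parabolic Equations: II", *Communications on Pure and Applied Mathematics 45*, 141–178
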